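\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newcommand{\z}{\mathbf{z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Markovian Polling with Time Limits or Job Limits:\\
The Visit Relations by Division with Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Al Hanbali, de Haan, Boucherie and van Ommeren expressed the joint
queue-length generating function at the end of a server visit in terms
of the one at its beginning. They did so for polling systems with
Poisson arrivals and exponential service times, under the
autonomous-server and time-limited disciplines (with exponential timers)
and under the $k$-limited discipline. We give an elementary proof of all
three relations. Conditioning on the first event shows how a visit acts
on the multiples of a quadratic polynomial. The relations then follow by
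dividing by that polynomial, once for a timer and $k$ times for a limit
of $k$ jobs. The $k$-limited relation comes out as a finite sum for
every $k$. The argument also covers their tandem model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a polling system one server attends to several queues in turn. Such
systems describe machines and communication channels that are shared by
different classes of work \cite{LevySidi}. Their analysis rests on
knowing how one visit transforms the probability generating function
(p.g.f.) of the queue lengths. For disciplines with the branching
property, such as exhaustive and gated service, the transformation is a
substitution in one variable \cite{Resing}.

A bound on the length of a visit generally destroys this property. An
\emph{autonomous} server stays until a timer expires, whether or not it
has work. A \emph{time-limited} server leaves when the timer expires or
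the queue is empty. A \emph{$k$-limited} server leaves when it has
completed $k$ jobs or the queue is empty.

Leung \cite{Leung} treated limited service numerically, by following a
visit from one departure to the next. Eliazar and Yechiali \cite{EY}
obtained p.g.f.\ recursions for polling with exponential timers. Al
Hanbali, de Haan, Boucherie and van Ommeren \cite{AHBO} found closed-form
visit relations for the three disciplines above, assuming Poisson
arrivals, exponential services and exponential timers. They truncate the
visited queue, reduce the generator of an absorbing Markov chain block by
block, invert the remaining matrix with the Sherman--Morrison and
Toeplitz formulas, and let the buffer grow. The $k$-limited case also
requires a count of paths in a graph. The same authors later extended the
two timer relations to batch arrivals and phase-type services, again with
absorbing chains \cite{AHBO12}, and to general services and routing,
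through the transient analysis of the M/G/1 queue \cite{HABO}. The
shortest earlier argument of this type that we know is Bailey's for a
single M/M/1 queue \cite{Bailey}, which amounts to the autonomous case.
It takes the Laplace transform of the forward equations and removes an
unknown boundary function by analyticity and Rouch\'e's theorem.

Here we prove the relations of \cite{AHBO}, in the same model, by one
algebraic device. We represent a start with $n$ jobs by the monomial
$t^n$, so that the p.g.f.\ at the end of the visit is a linear function
of $t^n$. The first-event equation evaluates this function on the
multiples of a quadratic. It remains to divide $t^n$ by the quadratic,
and the remainder is a constant, which represents an empty queue. No
matrices, truncation, Laplace transforms, root-counting theorem,
uniqueness argument or path counting are needed. The main results are
(\ref{eq:auto}) for the autonomous server, (\ref{eq:time}) for the
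time-limited server, and (\ref{eq:kfinite}) and (\ref{eq:kseries}) for
the $k$-limited server.

The relations are those of \cite{AHBO}, and the ingredients of the proof
are classical. What we contribute is their arrangement. First-event
recurrences and their characteristic roots are the standard treatment of
the gambler's ruin \cite[Ch.~XIV]{Feller}. The successive quotients in
Section~\ref{sec:k} obey a departure-to-departure recursion of the kind
used in \cite{Leung}. We find their coefficients by an algebraic form of
the reflection principle \cite[Ch.~III]{Feller}, in the manner of the
kernel symmetries in \cite{BMM}.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:auto},
\ref{sec:time} and~\ref{sec:k} contain the proofs for the three
disciplines. Section~\ref{sec:iter} links successive visits,
Section~\ref{sec:tandem} treats queues in tandem, and
Section~\ref{sec:conc} discusses the scope of the argument.

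\section{Model}
\label{sec:model}

A server cycles through the unbounded queues $Q_1,\ldots,Q_M$. Queue
$Q_i$ has Poisson arrivals of rate $\lambda_i>0$ and exponential service
times of mean $b_i$. If it has a timer, the timer is exponential with
rate $\alpha_i>0$, and an interrupted service is drawn afresh at the next
visit. Moving from $Q_i$ to $Q_{i+1}$ takes a generally distributed time
$C^i$. All these processes and times are independent.

Let $\N^b$ and $\N^e$ be the queue-length vectors at the beginning and
end of a visit to $Q_i$, and let $\beta_i(\z)$ and $\gamma_i(\z)$ be
their p.g.f.'s, where $\z=(z_1,\ldots,z_M)$ and all $|z_m|\le1$. The law
of $\N^b$ is arbitrary. The results therefore hold in steady state, but
do not require stability.

After relabelling, we may assume that $Q_1$ is visited. Fix $\z$ and put
\[
\lambda=\lambda_1,\qquad \mu=1/b_1,\qquad \alpha=\alpha_1,\qquad
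\sigma=\lambda+\mu+\sum_{m=2}^M\lambda_m(1-z_m).
\]
Note that $\operatorname{Re}\sigma\ge\lambda+\mu$. Let
$f(n)=\E[\z^{\N^e}\mid\N^b=(n,0,\ldots,0)]$, so that $|f(n)|\le1$. Jobs
in the other queues stay where they are and do not affect the visit.
Hence
\begin{equation}
\E\big[\z^{\N^e}\mid\N^b=(n,n_2,\ldots,n_M)\big]
=f(n)\,z_2^{n_2}\cdots z_M^{n_M}.
\label{eq:factor}
\end{equation}
Averaging over $\N^b$ gives
\begin{equation}
\gamma_1(\z)=\sum_{n\ge0}p_nf(n),\qquad\text{where}\qquad
\beta_1(t,z_2,\ldots,z_M)=\sum_{n\ge0}p_nt^n
\label{eq:average}
\end{equation}
and $\sum_n|p_n|\le1$. So it suffices to find $f(n)$.

Let $\R$ be the set of rational functions of $t$ with no pole in
$|t|\le1$. The Taylor coefficients $g_n$ of any $g\in\R$ decay
geometrically. We can therefore define a linear map on $\R$ by
\[
V[g]=\sum_{n\ge0}g_nf(n),\qquad\text{so that}\qquad V[t^n]=f(n).
\]
When a denominator in a formula vanishes at some value of $z_1$, the
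formula is read as its limit there. This is legitimate because p.g.f.'s
are continuous.

\section{Autonomous-server discipline}
\label{sec:auto}

Suppose that $Q_1$ holds $n\ge1$ jobs. The next event is an arrival to
$Q_1$, a departure, an arrival elsewhere, or the expiry of the timer. By
the Markov property and (\ref{eq:factor}),
\[
\Big(\lambda+\mu+\alpha+\sum_{m\ge2}\lambda_m\Big)f(n)
=\lambda f(n+1)+\mu f(n-1)+\sum_{m\ge2}\lambda_mz_mf(n)+\alpha z_1^n .
\]
With $s=\sigma+\alpha$ and $P(t)=\lambda t^2-st+\mu$, this says
$V[t^{n-1}P]=-\alpha z_1^n$. Multiplying by $g_{n-1}$ and summing over
$n\ge1$ gives
\begin{equation}
V[Pg]=-\alpha z_1\,g(z_1),\qquad g\in\R.
\label{eq:rule}
\end{equation}

Let $r$ be a zero of $P$ of least modulus, and write
$P(t)=(r-t)(d-\lambda t)$. Then $d+\lambda r=s$, $rd=\mu$ and
$|d|\ge\lambda|r|$. Consequently
\begin{equation}
(|d|-\lambda)(1-|r|)=|d|+\lambda|r|-\lambda-\mu
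\ge|s|-\lambda-\mu\ge\alpha>0 .
\label{eq:roots}
\end{equation}
The two factors cannot both be negative, since $|d|\ge\lambda|r|$. So
$|r|<1$ and $|d|>\lambda$.

Now divide by $P$:
\[
t^n=r^n+P(t)q(t),\qquad
q(t)=-\frac{t^{n-1}+rt^{n-2}+\cdots+r^{n-1}}{d-\lambda t}\in\R ,
\]
with $q=0$ if $n=0$. Applying $V$ and using (\ref{eq:rule}), we get
\begin{equation}
f(n)=r^nf(0)-\alpha z_1\,\frac{z_1^n-r^n}{P(z_1)},\qquad n\ge0 .
\label{eq:master}
\end{equation}

Only $f(0)$ is still unknown. An empty queue has no departures, so its
first-event equation is $(s-\mu)f(0)=\lambda f(1)+\alpha$. By
(\ref{eq:master}), $f(1)=rf(0)+\alpha z_1/(d-\lambda z_1)$. Therefore
\begin{equation}
(d-\mu)f(0)=\frac{\alpha d}{d-\lambda z_1}
=\frac{\alpha d\,(r-z_1)}{P(z_1)} .
\label{eq:empty}
\end{equation}
As $d-\mu=d(1-r)\ne0$, equation (\ref{eq:master}) becomes
\[
f(n)=\frac{\alpha}{P(z_1)}
\Big(\frac{r(1-z_1)}{1-r}\,r^n-z_1\cdot z_1^n\Big).
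\]
Averaging by (\ref{eq:average}) replaces $r^n$ by
$\beta_1(r,z_2,\ldots,z_M)$ and $z_1^n$ by $\beta_1(\z)$. We have proved
that an autonomous visit to any $Q_i$ satisfies
\begin{equation}
\boxed{\;\gamma_i(\z)=\frac{\alpha_i}{P_i(z_i)}
\Big(\frac{r_i(1-z_i)}{1-r_i}\,\beta_i(\z_i^*)-z_i\beta_i(\z)\Big).\;}
\label{eq:auto}
\end{equation}
Here
\[
P_i(t)=\lambda_it^2-\Big(\lambda_i+\frac1{b_i}+\alpha_i
+\sum_{m\ne i}\lambda_m(1-z_m)\Big)t+\frac1{b_i},
\]
$r_i$ is the unique zero of $P_i$ in the unit disc, and $\z_i^*$ is $\z$
with $z_i$ replaced by $r_i$. This is Eq.~(17) of \cite{AHBO}.

\section{Time-limited discipline}
\label{sec:time}

The first-event equation for $n\ge1$ is the same as before, so
(\ref{eq:master}) still holds. The server now leaves an empty queue at
once, so $f(0)=1$. Averaging by (\ref{eq:average}) shows that a
time-limited visit to $Q_i$ satisfies
\begin{equation}
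\boxed{\;\gamma_i(\z)=\Big(1+\frac{\alpha_iz_i}{P_i(z_i)}\Big)
\beta_i(\z_i^*)-\frac{\alpha_iz_i}{P_i(z_i)}\,\beta_i(\z).\;}
\label{eq:time}
\end{equation}
This is Eq.~(29) of \cite{AHBO}.

\section{$k$-limited discipline}
\label{sec:k}

Write $f_k$ and $V_k$ for $f$ and $V$ when at most $k$ jobs may be
served. Then $f_k(0)=1$ and $f_0(n)=z_1^n$. A departure uses up one of
the $k$ services, so the first-event equation is
\[
\sigma f_k(n)=\lambda f_k(n+1)+\mu f_{k-1}(n-1),\qquad n,k\ge1 .
\]
Put
\[
\rho=\lambda/\mu,\qquad x=\sigma/\lambda,\qquad u(t)=\rho\,t(x-t),
\]
and note that $|x|>1$. The equation says
$V_k[t^{n-1}u]=V_{k-1}[t^{n-1}]$. Hence, for $g\in\R$ and $k\ge1$,
\begin{equation}
V_k[ug]=V_{k-1}[g],\qquad V_k[1]=1,\qquad V_0[g]=g(z_1).
\label{eq:krule}
\end{equation}

\subsection{Repeated division by $u$}

Fix $n\ge1$. Starting from $q_0(t)=t^n$, define remainders $h_m$ and
quotients $q_{m+1}$ by
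\begin{equation}
q_m=h_m+u\,q_{m+1},\qquad h_m=q_m(0).
\label{eq:divide}
\end{equation}
By induction, each $q_m$ is rational and has no finite pole other than
$x$. In particular $q_m\in\R$. Using (\ref{eq:divide}) $k$ times and then
applying (\ref{eq:krule}), we obtain
\begin{align}
t^n&=h_0+h_1u+\cdots+h_{k-1}u^{k-1}+u^kq_k(t),\label{eq:expand}\\
f_k(n)&=h_0+h_1+\cdots+h_{k-1}+q_k(z_1).\label{eq:fk}
\end{align}

\subsection{The quotients and remainders}

If $n\ge k$, the first $k$ divisions leave no remainder, and
$q_k=t^n/u^k$.

If $n<k$, then (\ref{eq:expand}) shows that $q_k$ vanishes at infinity.
Its only pole is $x$, so it is a polynomial in $1/(x-t)$ without constant
term. Thus $q_k(x-t)$ contains only negative powers of $t$. Since
$u(x-t)=u(t)$, subtracting (\ref{eq:expand}) at $x-t$ from
(\ref{eq:expand}) at $t$ cancels all the remainders:
\[
q_k(t)-q_k(x-t)=\frac{t^n-(x-t)^n}{u(t)^k}
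=\rho^{-k}\Big(\frac{t^{n-k}}{(x-t)^k}-\frac{t^{-k}}{(x-t)^{k-n}}\Big).
\]
So $q_k(t)$ consists of the nonnegative powers of $t$ on the right.

In both cases we read off the coefficients from the binomial series
$(x-t)^{-a}=\sum_{l\ge0}\binom{a+l-1}{l}x^{-a-l}t^l$. For $n,k\ge1$ and
$|t|<|x|$,
\begin{equation}
\begin{gathered}
q_k(t)=\rho^{-k}\sum_{j\ge0}c^k(n,j)\,x^{n-2k-j}\,t^j,\\
c^k(n,j)=\binom{2k+j-n-1}{k-1}-\binom{2k+j-n-1}{k+j}.
\end{gathered}
\label{eq:coeff}
\end{equation}
Here $\binom ab=0$ unless $0\le b\le a$, so the second binomial vanishes
when $n\ge k$. Setting $t=0$ gives the remainders: $h_m=0$ for $m<n$, and
\begin{equation}
h_m=\frac nm\binom{2m-n-1}{m-1}\rho^{-m}x^{n-2m},\qquad m\ge n.
\label{eq:hm}
\end{equation}

\subsection{The visit relation}

Let $U=u(z_1)=z_1\big(1+b_1\sum_{m=1}^M\lambda_m(1-z_m)\big)$.
Eliminating $q_k(z_1)$ between (\ref{eq:expand}) and (\ref{eq:fk}) gives
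\[
f_k(n)=\frac{z_1^n}{U^k}+\sum_{m<k}h_m\big(1-U^{m-k}\big).
\]
For $n=0$ this holds with $h_0=1$ and all other $h_m=0$. Averaging by
(\ref{eq:average}), we find that for every $k\ge1$ a $k$-limited visit to
$Q_1$ satisfies
\begin{equation}
\boxed{\;\gamma_1(\z)=\frac{\beta_1(\z)}{U^k}
+\sum_{m=0}^{k-1}H_m\big(1-U^{m-k}\big),\;}
\label{eq:kfinite}
\end{equation}
where
\[
H_0=p_0,\qquad
H_m=\rho^{-m}\sum_{n=1}^m\frac nm\binom{2m-n-1}{m-1}x^{n-2m}\,p_n
\quad(m\ge1).
\]

The general formula of \cite{AHBO} is an infinite series, which results
from eliminating the remainders instead. Let $y$ be a zero of least
modulus of $\lambda t^2-\sigma t+\mu$, so that $u(y)=1$. The computation
(\ref{eq:roots}) with $\alpha=0$ gives $|y|\le1$. Putting $t=y$ in
(\ref{eq:expand}) and comparing with (\ref{eq:fk}) yields
$f_k(n)=y^n+q_k(z_1)-q_k(y)$. Thus, for $n,k\ge1$,
\begin{equation}
\boxed{\;f_k(n)=y^n+\rho^{-k}\sum_{j\ge1}c^k(n,j)\,x^{n-2k-j}
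\big(z_1^j-y^j\big).\;}
\label{eq:kseries}
\end{equation}
To see that this is their expression, let $k\ge2$ and compute
$q_k(z_1)-q_k(0)$ from $q_k=(q_{k-1}-h_{k-1})/u$ and (\ref{eq:coeff}).
Then (\ref{eq:kseries}) reads
\begin{align*}
f_k(n)=y^n+\frac{x^{n-2k}}{\rho^k}\bigg[&\frac{x}{x-z_1}
\sum_{j\ge1}c^{k-1}(n,j)\Big(\frac{z_1}{x}\Big)^{j-1}-c^{k-1}(n,1)\\
&-\sum_{j\ge1}c^k(n,j)\Big(\frac yx\Big)^j\bigg],
\end{align*}
which is the quantity $-S/b_1$ of \cite[Sec.~5.3]{AHBO}. The two cases
worked out there are instances of (\ref{eq:kfinite}).

\medskip\noindent{\bf 1-limited.}\quad
$\gamma_1(\z)=U^{-1}\beta_1(\z)+(1-U^{-1})\,p_0$.

\medskip\noindent{\bf 2-limited.}\quad
$\gamma_1(\z)=U^{-2}\beta_1(\z)+(1-U^{-2})\,p_0
+(1-U^{-1})\,p_1/(\rho x)$.

\begin{remark}
Exhaustive service with $\lambda<\mu$ is the time-limited case with
$\alpha=0$ and $r=y$. Since $|d|=\mu/|y|>\lambda$, the division in
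Section~\ref{sec:auto} is still valid and gives $f(n)=y^n$. This is the
familiar substitution $\gamma_1(\z)=\beta_1(y,z_2,\ldots,z_M)$.
\end{remark}

\section{Iterative scheme}
\label{sec:iter}

Only arrivals occur during a switch-over. Therefore, with indices taken
modulo $M$,
\[
\beta_i(\z)=\gamma_{i-1}(\z)\;
\E\exp\Big(-C^{i-1}\sum_{m=1}^M\lambda_m(1-z_m)\Big).
\]
Inserting this into the relation for the discipline of $Q_i$ expresses
$\gamma_i$ through $\gamma_{i-1}$. For the timer disciplines this gives
Eqs.~(21) and~(30) of \cite{AHBO}.

Their scheme starts from an empty system and repeats this step around the
cycle. Our relations hold for any initial law, so each iterate is the
exact p.g.f.\ at the end of the corresponding visit. If the Markov chain
of queue lengths at the ends of visits to $Q_i$ is ergodic, the iterates
for $Q_i$ converge to its stationary p.g.f.

\section{Tandem model}
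\label{sec:tandem}

Now let only $Q_1$ have external arrivals. A job served at $Q_i$ joins
$Q_{i+1}$, or leaves the system if $i=M$. For a visit to $Q_i$ put
$\mu=1/b_i$, $\alpha=\alpha_i$ and $w=z_{i+1}$, with $z_{M+1}=1$, and let
\[
(\lambda,s)=
\begin{cases}
(\lambda_1,\ \mu+\alpha+\lambda_1),& i=1,\\
(0,\ \mu+\alpha+\lambda_1(1-z_1)),& i>1.
\end{cases}
\]
In the first-event equation a departure now carries the factor $w$. So
(\ref{eq:rule}) holds with $z_i$ in place of $z_1$ and with
\[
P_i(t)=\lambda t^2-st+\mu w=(r-t)(d-\lambda t),\qquad rd=\mu w .
\]
If $\lambda=0$, we take $d=s$. In (\ref{eq:roots}) the term $|rd|=\mu$
becomes $\mu|w|\le\mu$, so again $|r|<1$ and $|d|>\lambda$. Hence
(\ref{eq:master}) holds as well. Let $\z_i^*$ be $\z$ with $z_i$ replaced
by this $r$.

\medskip\noindent{\bf Autonomous server.}
Equation (\ref{eq:empty}) is unchanged. Also $d\ne\mu$, because
$\operatorname{Re}(d-\mu)=\operatorname{Re}(s-\mu-\lambda r)\ge\alpha$.
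Substituting $f(0)$ into (\ref{eq:master}) and averaging gives
\[
\gamma_i(\z)=\frac{\alpha_i}{P_i(z_i)}
\Big(\frac{\mu\,(z_{i+1}-z_i)}{d-\mu}\,\beta_i(\z_i^*)
-z_i\beta_i(\z)\Big).
\]
For $z_{i+1}\ne0$ we have $\mu/(d-\mu)=r/(z_{i+1}-r)$, which gives the
form in \cite[Sec.~7]{AHBO}.

\medskip\noindent{\bf Time-limited server.}
Here $f(0)=1$, so (\ref{eq:time}) holds with the present $P_i$ and
$\z_i^*$.

\section{Discussion and conclusion}
\label{sec:conc}

The three visit relations come from two rules,
$V[Pg]=-\alpha z_1g(z_1)$ and $V_k[ug]=V_{k-1}[g]$, together with
division with remainder. The two timer disciplines differ only in the
value given to the remainder. The $k$-limited discipline repeats the
division, and the symmetry $t\mapsto x-t$ of the divisor supplies the
binomial coefficients.

We have kept the exponential assumptions of \cite{AHBO}, which make the
divisors quadratic. For more general service times under the timer
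disciplines, see \cite{AHBO12,HABO}. As in \cite{AHBO}, the closed forms
describe a single visit, and the stationary distribution still has to be
found by iteration.

\end{document}
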